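\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,array}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\Lap}{\triangle_\alpha}
\newcommand{\Pra}{\mathrm{Pr}}
\newcommand{\Ra}{\mathrm{Ra}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\C}{\mathbb C}
\newcommand{\cA}{\mathcal A}

\title{Rayleigh--B\'enard Stabilization\\ Without Knowing the Rayleigh Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A layer of fluid heated from below is a standard test of flow control, and a controller is judged by the Rayleigh number up to which it keeps the fluid at rest. A recent design reaches every Rayleigh number, but it measures the whole state and is recomputed for each value. We determine how far one fixed linear time-invariant controller can go. Consider the two-dimensional layer, with inputs on the upper plate, sensors on finitely many horizontal planes, and feedback that commutes with horizontal translations. The linear onset of convection can be postponed arbitrarily far if and only if the temperature and both velocity components of the upper plate are actuated, and the heat flux, shear stress and pressure on the lower plate are measured. Every other arrangement has a finite ceiling that no gains and no controller order pass. In the exceptional arrangement, three explicit scalar filters stabilize all parallel flows and temperature profiles in a given bounded set at once, at a prescribed rate. Without translation invariance the ceiling disappears: a finite-dimensional linear controller that couples wavenumbers stabilizes any prescribed bounded range of Rayleigh numbers from the temperature and heat flux of one plate, by making stable modes of the fluid schedule its gains. Both stabilization results hold locally for the nonlinear equations, in two and three dimensions, at a known Prandtl number.
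\end{abstract}

\section{Introduction}

\subsection{Problem}

In an experiment on the control of convection, the controller is switched on, the heating is increased, and the Rayleigh number $\Ra$ at which the fluid starts to move is recorded. Without feedback that number is $1708$. The question in this setting is how far feedback can raise it.

Krstic and Lavretsky \cite{KL26} stabilize the linearized two-dimensional layer at every $\Ra$, through the temperature and the two velocity components of the upper plate. Their feedback uses the full state, and its gains are built from the eigenfunctions at the given $\Ra$. The result therefore says that each Rayleigh number has a controller. The experiment needs one controller for all Rayleigh numbers from zero to the final one, and it has sensors in only a few places.

This is the simultaneous stabilization of a continuum of plants, along which the number of unstable modes grows without bound. Whether it is solvable turns out to depend on which inputs and sensors are present and on the symmetry of the controller. Among translation-invariant controllers, the three inputs of \cite{KL26} are exactly the ones required.

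\subsection{Literature}

Tang and Bau \cite{TB93} and Howle \cite{Howle97} delayed the onset by thermal feedback. With temperature sensors on several planes, Or, Cortelezzi and Speyer \cite{OCS01} reached $14.5$ times the critical value, and Or and Speyer \cite{OS05} added gain scheduling. These works report the limits of particular controllers. They do not decide whether a limit exists for all controllers.

The PDE results concern a known plant. They include stabilization of the Boussinesq system \cite{RRR19,LPT22}, thermal approximate controllability about an isothermal state \cite{LeBalch19}, and Fredholm backstepping for the channel \cite{K26} and the heated layer \cite{KL26}. For uncertain parameters, ensemble feedback is developed in \cite{GKR23}, and limitations of linear feedback in finite dimensions are shown in \cite{SHW26}.

Several of our tools are classical. Simultaneous stabilization is viewed as the avoidance of values by holomorphic functions in \cite{Blondel94,Eremenko12}. The role of branch points of the dispersion relation in long domains is that of the absolute spectrum \cite{SS00}. High gain stabilizes minimum-phase families \cite{Kwak82}, and closing loops one after another goes back to \cite{Mayne73}. The use of the normal velocity to neutralize the pressure is due to Vazquez and Krstic \cite{VK07}. Controllers that contain copies of the uncertain parameter appear in \cite{Packard94}, and linear periodic controllers that probe the plant in \cite{Miller03}. Counting zeros of convective modes goes back to Yudovich \cite{Yud66}.

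\subsection{Contributions}

The Prandtl number is fixed and known throughout, and the flow is horizontally periodic.

\begin{itemize}
\item\emph{A ceiling for every arrangement but one.} In two dimensions, with inputs on the upper plate and finitely many sensor planes, translation-invariant linear time-invariant feedback has a finite ceiling on $\Ra$ unless it uses all three inputs and all three measurements on the opposite plate (Theorem~\ref{thm:ceiling}). The ceiling is uniform over all controller dynamics. This covers the planar-sensor schemes of \cite{TB93,OCS01}.
\item\emph{One controller for a bounded set of parallel flows.} In the remaining arrangement there is no ceiling. Three explicit filters, containing no eigenfunction of the plant, stabilize locally and at a prescribed rate every Rayleigh number, shear profile and temperature profile below a given bound (Theorem~\ref{thm:three}). The heated layer and the Poiseuille channel are stabilized by the same controller.
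\item\emph{Breaking the symmetry removes the ceiling.} The temperature and heat flux of one plate locally stabilize any bounded range of $\Ra$ if the controller may couple wavenumbers (Theorem~\ref{thm:thermal}). For quadratic performance of a known plant, translation-invariant controllers lose nothing \cite{BPD02}. Here they lose all but a bounded range.
\end{itemize}

\section{Rayleigh--B\'enard layer, its inputs and its sensors}\label{sec:model}

The fluid occupies $\mathbb T\times(0,1)$, with $x$ in a flat torus $\mathbb T$ of dimension one or two and $y$ vertical. The units are those of \cite{KL26}. An equilibrium has a horizontal velocity $\bar U(y)$ and a temperature $\bar T(y)$, maintained by wall values and by fixed forces and heat sources. The \emph{conductive state} is $\bar U=0$, $\bar T=1-y$. The deviations $w=(u,v)$, $\theta$, $p$ of velocity, temperature and pressure are periodic in $x$ and obey
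\begin{subequations}\label{eq:nl}
\begin{gather}
\begin{aligned}w_t+\bar U\!\cdot\!\nabla_xw&+v(\bar U',0)+w\!\cdot\!\nabla w\\&=-\nabla p+\Pra\,\Delta w+\Pra\Ra\,\theta\,e_y,\end{aligned}\\
\theta_t+\bar U\!\cdot\!\nabla_x\theta+v\bar T'+w\!\cdot\!\nabla\theta=\Delta\theta,\quad\nabla\!\cdot\! w=0,\\
(u,\theta,v)|_{y=0}=0,\quad(u,\theta,v)|_{y=1}=(U_c,T_c,V_c),
\end{gather}
\end{subequations}
where $V_c$ has zero mean.

Linearize, and take a mode $e^{st+ia\cdot x}$ with $\alpha\coloneqq|a|>0$. Put $b\coloneqq a\cdot\bar U$ and $\Lap\coloneqq\partial_{yy}-\alpha^2$. The amplitudes $V$ of $v$ and $\theta$ of the temperature satisfy
\begin{subequations}\label{eq:plant}
\begin{gather}
(s+ib)\Lap V-ib''V=\Pra\,\Lap^2V-\Pra\Ra\,\alpha^2\theta,\\
(s+ib)\theta=\Lap\theta-\bar T'V,\\
V(0)=V'(0)=\theta(0)=0.\label{eq:lower}
\end{gather}
\end{subequations}
The remaining amplitudes follow from $ia\cdot u=-V'$,
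\begin{equation}\label{eq:p}
\alpha^2p=\Pra\,(V'''-\alpha^2V')-(s+ib)V'+ib'V,
\end{equation}
and, in three dimensions, the equation for $\eta\coloneqq a^\perp\cdot u$,
\begin{equation}\label{eq:squire}
(s+ib)\eta+(a^\perp\cdot\bar U')V=\Pra\,\Lap\eta .
\end{equation}
At $a=0$ we have $V=0$, and the means of $u$ and $\theta$ solve heat equations with diffusivities $\Pra$ and $1$.

Sensors on a plane can read the vector
\[
Z(y)\coloneqq(V,V',V'',V''',\theta,\theta')(y),
\]
which gives the velocity, temperature, stress, heat flux and, by \eqref{eq:p}, pressure there. The inputs are entries of $Z(1)$. On the lower plate only
\[
\mathsf n\coloneqq\big(\theta'(0),\,V''(0),\,V'''(0)\big)
\]
is nonzero. Up to constant factors, these are the heat flux, the shear stress and the pressure.

\begin{definition}[Homogeneous laws]\label{def:law}
Take the conductive state of the two-dimensional layer with period $L$, and planes $0=y_0<y_1<\dots<y_J=1$. A \emph{homogeneous law} assigns to each $\alpha\in(2\pi/L)\mathbb N$ three relations
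\begin{equation}\label{eq:law}
P_0(s)\,\mathsf n+\sum_{j=1}^JP_j(s)Z(y_j)=0 .
\end{equation}
The matrices $P_0\in\C^{3\times3}$ and $P_j\in\C^{3\times6}$ are holomorphic in $\C_+\coloneqq\{\re s>0\}$. They may depend on $\alpha$ but not on $\Ra$. The law \emph{holds} $\Ra$ if \eqref{eq:plant}, \eqref{eq:law} has no nonzero solution for any $\alpha$ and any $s\in\C_+$. It is \emph{deficient} if $\det P_0\equiv0$ at every $\alpha$.
\end{definition}

A linear controller that is invariant in time and under horizontal translations has the form \eqref{eq:law}, through a left coprime factorization of its transfer matrix. Holding $\Ra$ is necessary for stability of the linearized closed loop. No properness, stability or bound on the order of the controller is assumed.

An unused input gives a relation ``input $=0$'', hence a zero row of $P_0$. An unmeasured entry of $\mathsf n$ gives a zero column. In both cases the law is deficient. Schemes that heat the lower plate are included by the reflection $(y,v,\theta)\mapsto(1-y,-v,-\theta)$.

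\section{Controllers and main results}\label{sec:main}

\subsection{The ceiling}

\begin{theorem}[Deficient homogeneous laws have a ceiling]\label{thm:ceiling}
Fix $\Pra$, $L$, the planes $y_j$, and $\epsilon>0$. There is $R_*<\infty$ such that, for $R\ge R_*$, no deficient homogeneous law holds every $\Ra\in[R,(1+\epsilon)R]$.
\end{theorem}

Theorem~\ref{thm:ceiling} is proved in Section~\ref{sec:ceiling}. It excludes more than the range $[0,R]$: even knowing $\Ra$ to within one percent is eventually not enough. The proof gives no value of $R_*$. In the simplest arrangement a value is available.

\begin{proposition}[One thermal plate does not pass the second mode]\label{prop:second}
Suppose that the uncontrolled layer has two positive eigenvalues at the wavenumber $\alpha$ when $\Ra=R$. Then no law of the form $V(1)=V'(1)=0$, $a_0(s)\theta(1)+a_1(s)\theta'(1)=0$, with $a_0,a_1$ real for real $s$, holds every $\Ra\in(0,R)$.
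\end{proposition}

The reality condition means that the controller also commutes with $x\mapsto-x$. The second mode becomes unstable at $\Ra\approx17610$, $\alpha\approx5.365$ \cite{Chandra61}. If the period admits this wavenumber, such controllers cannot exceed about $10.3$ times the critical value.

\subsection{Three filters and stabilization theorem}

Fix a rate $\omega>0$ and put $\rho\coloneqq s+\omega+1$. For a diffusivity $d$, a gain $k$ and an order $N$, define the stable, strictly proper filter
\begin{equation}\label{eq:filter}
c[d,k,N](s)\coloneqq\frac{k}{\rho\,(1+\rho/N^2)^{2N}}\prod_{n=1}^N\Big(1+\frac{\rho}{d\pi^2n^2}\Big).
\end{equation}
With $\Pi$ the projection on the wavevectors $|a|\le A$, the controller is
\begin{subequations}\label{eq:ctrl}
\begin{align}
T_c&=-c_T(\partial_t)\,\Pi\,\theta_y|_{y=0},&c_T&\coloneqq c[1,k_T,N_T],\\
U_c&=-c_U(\partial_t)\,\Pi\,u_y|_{y=0},&c_U&\coloneqq c[\Pra,k_U,N_U],\\
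V_c&=-\frac{c_V(\partial_t)}{\Pra}\,\Pi\,\Delta_xp|_{y=0},&c_V&\coloneqq k_V/\rho^2 .
\end{align}
\end{subequations}
The filters are the same at every wavevector and are realized minimally. Table~\ref{tab:gains} gives the order in which the parameters are chosen.

\begin{table}[t]
\caption{Parameters of the controller \eqref{eq:ctrl}.}\label{tab:gains}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}r@{\hspace{0.7em}}p{0.9\columnwidth}@{}}
\toprule
0&\emph{Band.} $A^2\coloneqq\big(\omega+1+(2+\Pra)M\big)/\min(1,\Pra)$.\\
1&\emph{Loop with the smaller diffusivity.} This is $T$ if $\Pra\ge1$ and $U$ otherwise. Take its gain large, then its order large.\\
2&\emph{Loop with the other diffusivity.} With step 1 fixed, take its gain large, then its order large.\\
3&\emph{Pressure loop.} With steps 1 and 2 fixed, take $k_V$ large.\\
\bottomrule
\end{tabular}
\end{table}

Write $\xi$ for the state of a controller, and put
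\[
\mathcal N(t)\coloneqq\|w(t)\|_{H^1}+\|\theta(t)\|_{H^1}+|\xi(t)| .
\]
Initial data are \emph{compatible} if they are in $H^1$, divergence free, and have the wall values assigned by $\xi(0)$. Solutions are strong: $(w,\theta)$ is locally in $L^2_tH^2\cap H^1_tL^2$. For $M\ge1$, let $\mathcal P_M$ be the set of $(\Ra,\bar U,\bar T)$ with $0\le\Ra\le M$ and with $\bar U$, $\bar T$ and their first two derivatives bounded by $M$.

\begin{theorem}[Three filters stabilize all of $\mathcal P_M$]\label{thm:three}
Fix $\Pra>0$, $M\ge1$ and $\omega>0$. The parameters in \eqref{eq:ctrl} can be chosen, depending only on $\Pra,M,\omega$, so that for every $\mathbb T$ and every element of $\mathcal P_M$ the linearized closed loop has its spectrum in $\re s<-\omega$. There are $C,\delta>0$, depending also on $\mathbb T$, such that for every element of $\mathcal P_M$ and all compatible data with $\mathcal N(0)\le\delta$, the nonlinear closed loop \eqref{eq:nl}, \eqref{eq:ctrl} has a unique global solution, and
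\begin{equation}\label{eq:decay}
\mathcal N(t)\le Ce^{-\omega t}\mathcal N(0),\qquad t\ge0 .
\end{equation}
\end{theorem}

The equilibrium enters \eqref{eq:ctrl} only through the set points of the horizontal means. If $\omega<\pi^2\min(1,\Pra)$, the means decay fast enough by themselves and may be removed from $\Pi$. The controller then uses nothing about the equilibrium except $M$.

\begin{corollary}[Exactly one arrangement has no ceiling]\label{cor:iff}
In the setting of Definition~\ref{def:law}, fix a subset of the three inputs and a set of measured entries of the vectors $Z(y_j)$. Homogeneous laws using them hold all of $[0,R]$ for arbitrarily large $R$ if and only if all three inputs are used and all three entries of $\mathsf n$ are measured.
\end{corollary}

\begin{proof}
Necessity is Theorem~\ref{thm:ceiling}. Sufficiency is Theorem~\ref{thm:three}.
\end{proof}

\subsection{Why translation invariance matters}

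\begin{theorem}[One thermal plate suffices if wavenumbers are coupled]\label{thm:thermal}
Fix $\Pra>0$, $M\ge1$ and $\mathbb T$, and take the conductive state with $U_c=V_c=0$. There is a finite-dimensional, real, linear time-invariant controller, from finitely many Fourier coefficients of $\theta_y|_{y=1}$ to finitely many of $T_c$, and there are $\omega,C,\delta>0$, with the following property. For every $\Ra\in[0,M]$ and all compatible data with $\mathcal N(0)\le\delta$, the nonlinear closed loop has a unique global solution, and \eqref{eq:decay} holds.
\end{theorem}

The actuator and the sensor are those of Proposition~\ref{prop:second}. The difference is that the controller sends signals from unstable wavenumbers through stable ones, where the fluid multiplies them by $\Ra$. The spectral parts of Theorems~\ref{thm:three} and~\ref{thm:thermal} are proved in Sections~\ref{sec:three} and~\ref{sec:thermal}, and the nonlinear parts in Section~\ref{sec:phys}.

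\section{Proof of the ceiling}\label{sec:ceiling}

\subsection{How to read this section}

At a large wavenumber the layer is many wavelengths deep, and the characteristic function of the closed loop is a sum of exponentials. If it has no zero in $\C_+$, the logarithm of its modulus is harmonic there. We show that one exponent must then dominate throughout $\C_+$. But every nonzero exponent has a branch point in $\C_+$, and for a deficient law the zero exponent cannot dominate. Proofs of supporting results are in the Appendix.

\paragraph*{A scalar analogy} Take $\theta_t=\theta_{yy}+\lambda\theta$ with $\theta(0)=0$. The law $\theta(1)=-c(s)\theta'(0)$ has the characteristic function
\[
\frac{\sinh\sqrt{s-\lambda}}{\sqrt{s-\lambda}}+c(s).
\]
The second term does not contain $\lambda$, and it can be made dominant wherever $\lambda$ matters. A sensor at any other height contributes a term that oscillates with $\lambda$. In the layer, the term free of $\Ra$ is $\det P_0$.

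\subsection{Characteristic determinant}

Put $s=\alpha^2\sigma$, $\Ra=\alpha^4r$ and $\partial\coloneqq\alpha^{-1}\partial_y$. At the conductive state, \eqref{eq:plant} gives $V=\alpha^2(\sigma+1-\partial^2)\theta$ and $\chi_\sigma(\partial)\theta=r\theta$, where
\[
\chi_\sigma(\nu)\coloneqq q_\sigma(1-\nu^2),\quad q_\sigma(z)\coloneqq z(z+\sigma)(z+\sigma/\Pra).
\]
The vector $Z$ is an invertible linear function of $(\theta,\dots,\partial^5\theta)$, polynomial in $\sigma$ and independent of $r$. So \eqref{eq:lower} and \eqref{eq:law} are six conditions
\[
\sum_{j=0}^J\big(f_{ij}(\partial)\theta\big)(y_j)=0,\qquad i=1,\dots,6,
\]
with polynomials $f_{ij}$ of degree at most five. Their coefficients form a matrix $F=[F_0\ \cdots\ F_J]$ with $6\times6$ blocks, holomorphic in $\sigma$ and independent of $r$. For a deficient law,
\begin{equation}\label{eq:adm}
\det F_0=0,\qquad\rank[F_1\ \cdots\ F_J]\le3 .
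\end{equation}
Let $\mathfrak F$ be the compact set of matrices with orthonormal rows that satisfy \eqref{eq:adm}.

(If a law is fixed in dimensional units while the heating varies, it acts on $\Ra\,\theta$ in place of $\theta$. The same reduction holds with $V$ as the scalar unknown, so Theorem~\ref{thm:ceiling} covers that convention too.)

Let $\mathsf C(\sigma,r)$ be the companion matrix of $\chi_\sigma-r$. A nonzero solution exists exactly when
\[
D(F,\sigma,r,\alpha)\coloneqq\det\sum_jF_je^{\alpha y_j\mathsf C(\sigma,r)}
\]
vanishes. When the roots of $\chi_\sigma=r$ are simple, label them so that $\nu_{7-l}=-\nu_l$, and let $W$ be their Vandermonde matrix. Then
\begin{equation}\label{eq:expand}
D=\frac{\det\big[\sum_jf_{ij}(\nu_l)e^{\alpha y_j\nu_l}\big]_{i,l}}{\det W}
=\sum_{t\in\mathcal T}c_t\,e^{\alpha\,t\cdot\nu}.
\end{equation}
Here $\nu\coloneqq(\nu_1,\nu_2,\nu_3)$ and $\mathcal T\coloneqq\{y_j-y_{j'}\}^3$. The coefficients $c_t(F,\sigma,r)$ are holomorphic and independent of $\alpha$. Changing the sign of $\nu_l$ turns $c_t$ into the coefficient with the sign of $t_l$ changed.

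Call $\sigma$ \emph{exceptional} if $q_\sigma(z)=q_\sigma(1)$ has a multiple root. The discriminant is a polynomial in $\sigma$ that does not vanish at $0$, so finitely many $\sigma$ are exceptional.

\begin{lemma}[Each root changes sign along a loop]\label{lem:mono}
For each $l\le3$, the change $\nu_l\mapsto-\nu_l$, with the other two entries of $\nu$ fixed, is produced by analytic continuation
\begin{itemize}
\item[(i)] along a loop in $r$, if $\sigma$ is not exceptional;
\item[(ii)] along a loop in $\sigma$ inside $\C_+$, if $1<r\le r_2$, for some $r_2>1$ depending only on $\Pra$.
\end{itemize}
\end{lemma}

\begin{lemma}[A deficient law leaves a nonzero exponent]\label{lem:coef}
If $\sigma$ is not exceptional and $F\in\mathfrak F$, there is $t^*\in\mathcal T\setminus\{0\}$ such that neither $c_{t^*}$ nor $c_{-t^*}$ vanishes identically in $r$.
\end{lemma}

\begin{proof}
Bring $F$ to echelon form, ordering the columns by decreasing plane and then by decreasing degree. This multiplies every $c_t$ by the same nonzero constant. Row $i$ has a highest plane $j(i)$, with $j(1)\ge\dots\ge j(6)$. Put $f_i\coloneqq f_{i,j(i)}$. Within a block of rows with equal $j(i)$, the degrees $d_i$ of the $f_i$ are distinct. By \eqref{eq:adm}, $j(1)>0$ and $j(4)=j(5)=j(6)=0$. Put $t^*\coloneqq(y_{j(1)},y_{j(2)},y_{j(3)})$.

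A term of the determinant in \eqref{eq:expand} assigns to the root $\nu_l$ a row $\pi(l)$ and a height $h_l\le y_{j(\pi(l))}$. Its exponent has $t_l=h_l-h_{7-l}$, so
\[
\sum_{l\le3}t_l\le\sum_{l\le6}h_l\le\sum_{i\le6}y_{j(i)}=\sum_{l\le3}t^*_l .
\]
Thus $t=t^*$ forces $h_l=y_{j(l)}=y_{j(\pi(l))}$ for all $l$. It follows that $c_{t^*}\det W$ is the product, over the blocks $B$, of $\det[f_i(\nu_l)]_{i,l\in B}$.

The values of $r$ with simple roots form a connected set, so we may work at large $r$. There the roots are $(-r)^{1/6}\zeta^m(1+o(1))$, with $\zeta\coloneqq e^{i\pi/3}$. Label $\nu_1,\dots,\nu_6$ by $m=0,1,-1,2,-2,3$.

Every possible block except $\{2,3\}$ has values of $m$ that are consecutive modulo $6$. The leading term of its determinant is then a nonzero multiple of the Vandermonde determinant of the distinct numbers $\zeta^{d_i}$. For the block $\{2,3\}$, continue along a loop that changes the sign of $\nu_3$. This gives the consecutive values $m=1,2$. So no factor vanishes identically, and $c_{t^*}\not\equiv0$. Changing all three signs gives $c_{-t^*}\not\equiv0$.
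\end{proof}

\subsection{Deep-layer limit and proof of Theorem~\protect\ref{thm:ceiling}}

Fix $I=[r_1,r_2]$ with $1<r_1<r_2<(1+\epsilon)r_1$. Let $\mathcal K$ be the set of $\sigma\in\C_+$ that are exceptional or give a multiple root for some $r\in I$. A multiple root requires that $q_\sigma(1)=r$, or that $r/\sigma^3$ be a critical value of $q_1$. Hence $\mathcal K$ is a finite union of points and compact segments in $\C_+$.

\begin{lemma}[The logarithm tends to a maximum of exponents]\label{lem:limit}
Let $F_n\in\mathfrak F$, $\sigma_n\to\sigma\in\C_+\setminus\mathcal K$ and $\alpha_n\to\infty$. A subsequence of $\alpha_n^{-1}\log|D(F_n,\sigma_n,\cdot,\alpha_n)|$ converges in $L^1(I)$. Near each point of $I$ the limit is
\begin{equation}\label{eq:max}
\max_{t\in\mathcal T}\big(\gamma_t+\re\,t\cdot\nu(\sigma,r)\big),
\end{equation}
with constants $\gamma_t\in[-\infty,0]$ and with $\gamma_{t^*}=\gamma_{-t^*}=0$ for some $t^*\ne0$.
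\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ceiling}]
Suppose that deficient laws hold $[R_n,(1+\epsilon)R_n]$, with $R_n\to\infty$. For large $n$ there are wavenumbers $\alpha_n\to\infty$ with $\alpha_n^4I\subset[R_n,(1+\epsilon)R_n]$. Let $F^n(\sigma)$ be the matrix of the $n$-th law at $\alpha_n$. Then $D_n(\sigma,r)\coloneqq D(F^n(\sigma),\sigma,r,\alpha_n)$ has no zero in $\C_+\times I$, and
\[
\Upsilon_n(\sigma,r)\coloneqq\frac{\log|D_n(\sigma,r)|}{\alpha_n}-\frac1{|I|}\int_I\frac{\log|D_n(\sigma,r')|}{\alpha_n}\,dr'
\]
is harmonic in $\sigma$ and has zero mean in $r$. Each $F^n(\sigma)$ has rank six. Orthonormalizing its rows gives an element of $\mathfrak F$ and does not change $\Upsilon_n$.

\emph{Step 1: upper bound.} Let $Q$ be a closed rectangle in $\C_+$ with $\mathcal K$ in its interior. With orthonormal rows, $\alpha_n^{-1}\log|D|$ is bounded above on $\partial Q\times I$. Its mean over $I$ is bounded below on $\partial Q$, uniformly in $n$, since a sequence of means tending to $-\infty$ would contradict Lemma~\ref{lem:limit}. So $\Upsilon_n\le C_Q$ on $\partial Q\times I$, and on $Q\times I$ by the maximum principle. Such rectangles exhaust $\C_+$.

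\emph{Step 2: a harmonic limit.} The function $C_Q-\Upsilon_n$ is nonnegative and harmonic in $\sigma$, and its mean in $r$ is $C_Q$. Harnack's gradient estimate, integrated over $I$, shows that the maps $\sigma\mapsto\Upsilon_n(\sigma,\cdot)\in L^1(I)$ are locally equi-Lipschitz.

For $t\ne0$, the function $t\cdot\nu(\cdot,r_1)$ is nowhere locally constant, by Lemma~\ref{lem:mono}(ii). So there is a countable dense set $S\subset\C_+\setminus\mathcal K$ on which $\re\,t\cdot\nu(\sigma,r_1)\ne0$ for all $t\in\mathcal T\setminus\{0\}$. By Lemma~\ref{lem:limit} and a diagonal argument, a subsequence of $\Upsilon_n(\sigma,\cdot)$ converges in $L^1(I)$ for every $\sigma\in S$. It therefore converges locally uniformly on $\C_+$, to an $L^1(I)$-valued harmonic function $\Upsilon$.

\emph{Step 3: slopes of the limit.} For $\sigma\in S$, the function $\Upsilon(\sigma,\cdot)$ is locally \eqref{eq:max} minus a constant. The maximum is at least $|\re\,t^*\cdot\nu|$. By analyticity and the choice of $S$, this is positive except at finitely many $r$. Since $\gamma_0\le0$, the maximum is not attained at $t=0$ outside those points. Hence, for almost every $r$,
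\begin{equation}\label{eq:slope}
\partial_r\Upsilon(\sigma,r)\in\{\re\,t\cdot\partial_r\nu(\sigma,r):\ t\in\mathcal T\setminus\{0\}\}.
\end{equation}
In particular, $\Upsilon(\sigma,\cdot)$ is Lipschitz, uniformly for $\sigma\in S$ near $\partial Q$. Apply the maximum principle to $\int_I\Upsilon\varphi'\,dr$, for test functions $\varphi$. The same Lipschitz bound follows for all $\sigma\in Q$. The continuous representative $\Upsilon(\sigma,r)$ is then harmonic in $\sigma$ for each $r$, being a locally uniform limit of its averages in $r$.

\emph{Step 4: one branch throughout.} Choose $r$ in the interior of $I$ such that \eqref{eq:slope} holds for all $\sigma\in S$. The difference quotients at $r$ are harmonic in $\sigma$, locally bounded, and convergent on $S$. So they converge to a function $h$ harmonic on $\C_+$.

On a disc in $\C_+\setminus\mathcal K$, the product of $h-\re\,t\cdot\partial_r\nu$ over $t\ne0$ vanishes on a dense set. Its factors are real analytic, so one of them vanishes identically. Since $\C_+$ is simply connected, for this $t\ne0$ the function
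\[
t\cdot\partial_r\nu=\sum_{l\le3}\frac{t_l}{\chi_\sigma'(\nu_l)}
\]
extends to a single-valued holomorphic function on $\C_+$. But $\chi_\sigma'$ is odd, so the loop of Lemma~\ref{lem:mono}(ii) changes the sign of the $l$-th term only. Thus $t_l=0$ for every $l$, a contradiction.
\end{proof}

\section{Wall-to-wall design}\label{sec:three}

In this section $H\coloneqq\{\re s\ge-\omega\}$. All estimates are uniform over $\mathcal P_M$ and over all real wavevectors with $|a|\le A$.

The solution of \eqref{eq:plant} is determined by $\mathsf n$, so
\[
\big(\theta(1),\,V'(1),\,-V(1)\big)^\top=E(s)\,\mathsf n
\]
with $E$ entire and locally uniformly bounded. By \eqref{eq:p}, the law \eqref{eq:ctrl} reads
\begin{equation}\label{eq:char}
\big(E+\diag(c_T,c_U,c_V)\big)\,\mathsf n=0 .
\end{equation}
The first lemma shows that the minors of $E$ lose their dependence on the equilibrium at high frequency. Put $\mu_T\coloneqq\sqrt s$, $\mu_U\coloneqq\sqrt{s/\Pra}$, and
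\[
m_1\coloneqq\max(\re\mu_T,\re\mu_U),\quad m_2=m_3\coloneqq\re(\mu_T+\mu_U).
\]
Put also
\[
g_d(s)\coloneqq\frac{\sinh\sqrt{\rho/d}}{\sqrt{\rho/d}}=\prod_{n\ge1}\Big(1+\frac\rho{d\pi^2n^2}\Big),
\]
which has modulus at least $1$ on $H$.

\begin{lemma}[At high frequency the minors forget the equilibrium]\label{lem:minor}
Let $\widetilde E$ map $\mathsf n$ to $(\mu_T\theta,\ \mu_UV',\ -\mu_U^2V,\ \theta')(1)$. As $s\to\infty$ in $H$, each $j\times j$ minor of $\widetilde E$ is $O(e^{m_j})$. It differs by $O(|s|^{-1/2}e^{m_j})$ from the same minor of
\begin{equation}\label{eq:nominal}
\begin{pmatrix}\sinh\mu_T&0&0\\0&\sinh\mu_U&0\\0&\cosh\alpha-\cosh\mu_U&\sinh(\alpha)/\alpha\\\cosh\mu_T&0&0\end{pmatrix}.
\end{equation}
Moreover, for fixed $d>0$, the solution of $d\,\Lap\eta=(s+ib)\eta$ with $\eta(0)=0$, $\eta'(0)=1$ satisfies $\eta(1)/g_d\to1$.
\end{lemma}

\begin{lemma}[One filter closes one loop for a whole family]\label{lem:loop}
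Let $\mathcal F$ be a uniformly bounded family of functions on $H$, with $\re f\ge\delta_0>0$ outside a common bounded set. For all large $k$, $|f+k/\rho|\ge\delta_0$ on $H$ for every $f\in\mathcal F$. For such $k$ and all large $N$, $|f+c[d,k,N]/g_d|\ge\delta_0/2$ on $H$.
\end{lemma}

\begin{proof}
On $H$ we have $\re(1/\rho)\ge|\rho|^{-2}$, so $\re(f+k/\rho)\ge\delta_0$ for large $k$. Next, $c[d,k,N]/g_d=(k/\rho)\Theta_N$, where
\[
\Theta_N^{-1}=(1+\rho/N^2)^{2N}\prod_{n>N}\Big(1+\frac\rho{d\pi^2n^2}\Big).
\]
We have $|\Theta_N|\le1$ on $H$, and $\Theta_N\to1$ locally uniformly. So $(k/\rho)(\Theta_N-1)\to0$ uniformly on $H$.
\end{proof}

\begin{proposition}[Three loops leave no eigenvalue in $H$]\label{prop:three}
With the parameters of Table~\ref{tab:gains}, the linearized closed loop has no eigenvalue in $H$, for any element of $\mathcal P_M$.
\end{proposition}

\begin{proof}
Number the channels $1,2,3$ as in Table~\ref{tab:gains}. Let $c_1,c_2,c_3$ be their filters, and let $g^{(1)},g^{(2)}$ be the functions $g_d$ of the first two. Write $E_{[\cdot]}$ for principal minors. As $s\to\infty$ in $H$,
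\[
|g^{(1)}|\asymp|s|^{-1/2}e^{m_1},\qquad|g^{(1)}g^{(2)}|\asymp|s|^{-1}e^{m_2}.
\]
Lemma~\ref{lem:minor} therefore gives
\begin{gather*}
\frac{E_{[1]}}{g^{(1)}}\to1,\quad\frac{E_{[12]}}{g^{(1)}g^{(2)}}\to1,\quad
\frac{\rho\det E}{g^{(1)}g^{(2)}}\to\Pra\frac{\sinh\alpha}\alpha,\\
E_{[2]},E_{[3]}=O(g^{(1)}),\quad E_{[13]},E_{[23]}=O\big(|s|^{-1/2}g^{(1)}g^{(2)}\big).
\end{gather*}
The leading principal minors of the matrix in \eqref{eq:char} are
\begin{align*}
D_1&=g^{(1)}\big(f_1+c_1/g^{(1)}\big),\\
D_2&=D_1\,g^{(2)}\big(f_2+c_2/g^{(2)}\big),\\
D_3&=D_2\,\rho^{-1}\big(f_3+k_V/\rho\big),
\end{align*}
where
\begin{gather*}
f_1\coloneqq\frac{E_{[1]}}{g^{(1)}},\qquad f_2\coloneqq\frac{E_{[12]}+c_1E_{[2]}}{D_1g^{(2)}},\\
f_3\coloneqq\frac\rho{D_2}\big(\det E+c_1E_{[23]}+c_2E_{[13]}+c_1c_2E_{[3]}\big).
\end{gather*}

The functions $f_1$ are uniformly bounded and tend uniformly to $1$. Lemma~\ref{lem:loop} gives $c_1$ with $D_1/g^{(1)}$ bounded away from zero. With $c_1$ fixed, $c_1=O(1/s)$ and $D_1/g^{(1)}\to1$. So the functions $f_2$ are uniformly bounded and tend uniformly to $1$, and the lemma gives $c_2$. With $c_2$ fixed as well, the functions $f_3$ are uniformly bounded and tend uniformly to $\Pra\sinh(\alpha)/\alpha\ge\Pra$. The lemma gives $k_V$ with $D_3\ne0$ on $H$.

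When choosing $c_U$ and $c_T$, add to the respective families the functions $\eta(1)/g_d$ of Lemma~\ref{lem:minor}, with $d=\Pra$ and $d=1$. Then also $\eta(1)+c_U\ne0$ and $\eta(1)+c_T\ne0$ on $H$ for these scalar problems.

Now take an eigenvector with $s\in H$. The filters have no pole in $H$, so their states are determined by the measurements. For $0<|a|\le A$, \eqref{eq:char} gives $\mathsf n=0$, so $V=\theta=0$. Equation \eqref{eq:squire} is then one of the scalar problems, and so are the equations of the means. These components vanish too. At $|a|>A$ the wall data are zero, and the energy identity gives, for a nonzero component,
\begin{equation}\label{eq:energy}
\re s\le-\min(1,\Pra)|a|^2+(2+\Pra)M<-\omega .
\end{equation}
Hence the eigenvector is zero.
\end{proof}

\section{The layer as its own gain scheduler}\label{sec:thermal}

Here the equilibrium is conductive, $U_c=V_c=0$, and $\Ra\in[0,M]$. We use the notation of Section~\ref{sec:three} with $\omega=0$, so $\rho=s+1$. Each real eigenfunction of $-\Delta_x$, with eigenvalue $\alpha^2>0$, carries a separate plant \eqref{eq:plant}. Its input is $T\coloneqq\theta(1)$ and its output is $q\coloneqq\theta'(1)$.

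We first build a controller whose gains are polynomials in $\Ra$. We then replace each multiplication by $\Ra$ with a pass through a stable mode.

Let $\mathfrak A$ be the algebra of functions continuous on $H\cup\{\infty\}$ and holomorphic inside. The map $s\mapsto1/\rho$ identifies it with the disc algebra. So polynomials in $1/\rho$ are dense in $\mathfrak A$, and two elements without a common zero generate $\mathfrak A$ as an ideal \cite[Thm.~18.18]{Rudin}.

\subsection{A controller polynomial in the Rayleigh number}

\begin{lemma}[No unstable mode is hidden from the plate]\label{lem:hidden}
For $s\in H$, the solutions of \eqref{eq:plant} with $V(1)=V'(1)=0$ form a one-dimensional space, on which $(T,q)$ vanishes only at zero.
\end{lemma}

\begin{proof}
Let $T=q=0$ for a nonzero solution. It is an eigenvector of the uncontrolled layer, so $\Ra>0$, and $s\ge0$ by self-adjointness \cite[Prop.~1]{KL26}. We may take it real, and $\theta\not\equiv0$. The equations are
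\begin{equation}\label{eq:cond}
(s-\Lap)\theta=V,\qquad\Lap(\Lap-s/\Pra)V=\Ra\,\alpha^2\theta .
\end{equation}
Each second-order factor is $\pm(\partial_y+c)(\partial_y-c)$ with $c$ real. Rolle's theorem applies to $\partial_y\pm c=e^{\mp cy}\partial_ye^{\pm cy}$.

Let the analytic function $\theta$ have $n$ distinct zeros in $(0,1)$. It vanishes at $0$, and to second order at $1$, so $V$ has at least $n+1$ zeros in $(0,1)$. Since $V$ vanishes to second order at both ends, $(\Lap-s/\Pra)V$ has at least $n+3$. Then $\theta$ has at least $n+1$, a contradiction.

So $(T,q)$ is injective on the solution space, whose dimension is at least one. For two solutions, \eqref{eq:cond} and integration by parts give
\[
q_1T_2-T_1q_2=\int_0^1(V_2\theta_1-V_1\theta_2)\,dy=0 .
\]
The last equality is the symmetry of the clamped fourth-order operator if $\Ra>0$, and follows from $V=0$ if $\Ra=0$. So the dimension is one.
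\end{proof}

By Lemma~\ref{lem:hidden}, the last two rows of $E$ are independent, and their cross product spans the admissible $\mathsf n$. For that solution $T=\det E$, and $q$ is the same determinant with $\theta'(1)$ in the first row. Put
\[
G\coloneqq g_1g_{\Pra}\,\frac{\Pra\sinh\alpha}{\alpha\rho},\qquad\mathsf D\coloneqq\frac TG,\qquad\mathsf N\coloneqq\frac q{\rho G}.
\]
By Lemma~\ref{lem:minor}, $\mathsf D$ and $\mathsf N$ belong to $\mathfrak A$ and depend continuously on $\Ra$ in its norm, with $\mathsf D(\infty)=1$ and $\mathsf N(\infty)=0$. They have no common zero.

\begin{lemma}[Polynomial gain scheduling exists]\label{lem:poly}
There are real polynomials $X_l,Y_l$ in $1/\rho$, $l=0,\dots,m$, with $X_l(\infty)=0$, such that $W_l\coloneqq X_l\mathsf D+Y_l\mathsf N$ satisfy
\begin{equation}\label{eq:bezout}
\Big|\mathsf D+\sum_{l=0}^m\Ra^lW_l-1\Big|\le\tfrac12\quad\text{on }H\times[0,M].
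\end{equation}
\end{lemma}

\begin{proof}
At each $\Ra$ there are $X,Y\in\mathfrak A$ with $X\mathsf D+Y\mathsf N=1$, and then $X(\infty)=1$. Symmetrize them to be real on the real axis. Approximate them by real polynomials in $1/\rho$, keeping $X(\infty)=1$, so that $|X\mathsf D+Y\mathsf N-1|<\frac14$. This inequality persists for nearby $\Ra$, and it is convex in $(X,Y)$. A partition of unity on $[0,M]$ gives polynomials in $1/\rho$ whose coefficients are continuous in $\Ra$. Approximate the coefficients of $X-1$ and $Y$ by polynomials in $\Ra$.
\end{proof}

\subsection{Multiplication by a stable mode}

For a wavenumber $\beta>A$, let $\Lambda_\beta(s,\Ra)\coloneqq q/T$. It is defined on $H$ by \eqref{eq:energy}.

\begin{lemma}[A short wave multiplies by $\Ra$]\label{lem:mult}
For large $\beta$ there are real, stable, strictly proper filters $\ell_\beta,\ell_\beta^*$, independent of $\Ra$, such that
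\[
\mathsf M_\beta\coloneqq\ell_\beta-\ell^*_\beta\Lambda_\beta
\]
is bounded on $H\times[0,M]$ uniformly in $\beta$, and $\mathsf M_\beta\to\Ra$ uniformly on compact subsets as $\beta\to\infty$.
\end{lemma}

\begin{proof}
Put $\mu\coloneqq\sqrt{s+\beta^2}$ and $h\coloneqq\sinh(\mu y)/\sinh\mu$. Let $G_2$ be the Dirichlet inverse of $s-\triangle_\beta$, and $G_4$ the clamped inverse of $\triangle_\beta^2-(s/\Pra)\triangle_\beta$. For clamped $V$,
\[
\beta^4\|V\|^2\le\beta^2\big(\|V'\|^2+\beta^2\|V\|^2\big)\le\|\triangle_\beta V\|^2 .
\]
Hence, on the union of $H$ and the disc $|s|\le\frac12\min(1,\Pra)\beta^2$,
\[
\|G_2\|\le2\beta^{-2},\quad\|G_4\|\le2\beta^{-4},\quad\|h\|^2\le C/\beta .
\]
For $T=1$, \eqref{eq:cond} gives $\theta=h+G_2V$ and $V=\Ra\,\beta^2G_4\theta$. Green's formula and the Neumann series then give
\begin{equation}\label{eq:born}
\mu\coth\mu-\Lambda_\beta=\int_0^1hV\,dy=\Ra\,J_\beta(s)+O(\beta^{-7}),
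\end{equation}
where $J_\beta\coloneqq\beta^2\int_0^1h\,G_4h\,dy=O(\beta^{-3})$. Cauchy's estimate on the disc gives $J_\beta(s)-J_\beta(0)=O(\beta^{-5})$ for bounded $s$.

At $s=0$ the operator $G_4$ is positive. Take $\psi(y)=\psi_0(\beta(1-y))$, with $\psi_0\ge0$ a fixed bump in $(0,1)$. By Cauchy--Schwarz,
\[
J_\beta(0)\ge\beta^2\,\frac{(\int h\psi)^2}{\|\triangle_\beta\psi\|^2}\ge c\,\beta^{-3}.
\]
Put $\ell_\beta^*\coloneqq1/\big(J_\beta(0)(1+s/\beta)\big)$. The function $\ell_\beta^*\mu\coth\mu$ lies in $\mathfrak A$ and vanishes at $\infty$. Let $\ell_\beta$ be a real polynomial in $1/\rho$, without constant term, within $1/\beta$ of it. By \eqref{eq:born},
\[
\mathsf M_\beta=\frac{\Ra\,J_\beta(s)}{(1+s/\beta)J_\beta(0)}+O(1/\beta)
\]
uniformly on $H\times[0,M]$. Both claims follow.
\end{proof}

The multiplier $\mathsf M_\beta$ is implemented without knowing $\Ra$. Given a signal $e$, the controller applies the wall temperature $e$ in a mode of wavenumber $\beta$, reads the flux $q_\beta$ of that mode, and forms $\ell_\beta e-\ell_\beta^*q_\beta$.

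\begin{proposition}[The coupled thermal loop has no eigenvalue in $H$]\label{prop:thermal}
There is a strictly proper controller, with the inputs and outputs of Theorem~\ref{thm:thermal}, whose linearized closed loop has no eigenvalue in $H$ for any $\Ra\in[0,M]$.
\end{proposition}

\begin{proof}
Take a real orthogonal eigenbasis of $-\Delta_x$. For each of its finitely many elements with $0<\alpha\le A$, take the filters of Lemma~\ref{lem:poly} and reserve $m$ further elements with large wavenumbers. No element is reserved twice. With their multipliers $\mathsf M_1,\dots,\mathsf M_m$, set
\begin{gather*}
e_l\coloneqq X_lT+\rho^{-1}Y_lq,\\
T=-\big(e_0+\mathsf M_1(e_1+\mathsf M_2(e_2+\dots+\mathsf M_me_m))\big).
\end{gather*}
All other modes get zero input. Every filter is stable and strictly proper, so every wall temperature is a linear function of the filter states.

Take an eigenvector with $s\in H$. The filter states are determined by the filter inputs, and each reserved mode is determined by its wall temperature. In a mode with $0<\alpha\le A$ we have $(T,q)=\kappa\,(\mathsf D,\rho\mathsf N)$ for a scalar $\kappa$. The feedback gives
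\[
\kappa\Big(\mathsf D+\sum_{l=0}^m\mathsf M_1\cdots\mathsf M_l\,W_l\Big)=0 .
\]
Each $W_l$ tends to zero at $\infty$, uniformly in $\Ra$. By Lemma~\ref{lem:mult}, the bracket therefore tends to $\mathsf D+\sum_l\Ra^lW_l$ uniformly on $H\times[0,M]$ as the reserved wavenumbers grow. By \eqref{eq:bezout}, it has no zero once they are large enough.

So $\kappa=0$. This mode vanishes by Lemma~\ref{lem:hidden}, and then so do its filter states and its reserved modes. The means and the components \eqref{eq:squire} solve Dirichlet heat equations, and the remaining modes obey \eqref{eq:energy}. They vanish as well.
\end{proof}

\section{Closed loop in physical variables}\label{sec:phys}

\begin{proof}[Proof of Theorems~\ref{thm:three} and~\ref{thm:thermal}]
Both controllers have the form $\dot\xi=A_c\xi+B_c\mathsf y$, where $\mathsf y$ is a finite list of Fourier coefficients of wall measurements. The inputs are trigonometric polynomials depending linearly on $\xi$. Also $\dot V_c$ depends on $\xi$ alone, because $c_V$ has relative degree two in \eqref{eq:ctrl}, and $V_c=0$ in Theorem~\ref{thm:thermal}.

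Let $\mathcal L\xi$ be a smooth lifting of the wall data, linear in $\xi$, with divergence-free velocity. Put $\Xi\coloneqq((w,\theta)-\mathcal L\xi,\ \xi)$. Let $\mathbb P$ be the Leray projection, and let $\cA_0$ be the direct sum of the Stokes operator $\Pra\,\mathbb P\Delta$, the Dirichlet Laplacian, and $-I$ on the controller states. It is self-adjoint and negative on the corresponding $L^2$ space $\mathcal H$. Its domain $\mathcal D$ has the $H^2$ norm, and its form domain $\mathcal V$ has the $H^1$ norm.

The flux and the shear are bounded on $\mathcal D$. Applying $I-\mathbb P$ to the momentum equation gives $\nabla p$. The only time derivative that remains is the gradient part of $\mathcal L\dot\xi$. It is determined by $\dot V_c$, hence by $\xi$. So the measured pressure is a bounded linear function on $\mathcal D$ plus a quadratic term. The closed loop is therefore
\[
\dot\Xi=\cA\Xi+\mathcal Q(\Xi,\Xi),\qquad\|\mathcal Q(\Xi,\Xi')\|_{\mathcal H}\le C\|\Xi\|_{\mathcal V}\|\Xi'\|_{\mathcal D},
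\]
where the bound follows from $H^1\subset L^6\cap L^3$.

The operator $\cA-\cA_0$ consists of terms of order at most one and terms of finite rank, so it is compact from $\mathcal D$ to $\mathcal H$. Hence $\cA$ has compact resolvent and generates an analytic semigroup \cite[Sec.~III.2]{EN00}. By Propositions~\ref{prop:three} and~\ref{prop:thermal}, its spectrum lies in $\re s<-\omega_0$. Here $\omega_0$ is the prescribed rate in Theorem~\ref{thm:three}, and $\omega_0=0$ in Theorem~\ref{thm:thermal}.

Let $\mathbb E\coloneqq L^2(0,\infty;\mathcal D)\cap H^1(0,\infty;\mathcal H)$, which embeds in the bounded continuous $\mathcal V$-valued functions. Exponentially stable analytic semigroups on Hilbert spaces have maximal $L^2$ regularity \cite{deSimon64}. So
\[
\Xi\mapsto\big(\dot\Xi-(\cA+\omega)\Xi,\ \Xi(0)\big)
\]
is an isomorphism from $\mathbb E$ onto $L^2(0,\infty;\mathcal H)\times\mathcal V$ for $\omega=\omega_0$. It depends continuously on $\omega$ and on $(\Ra,\bar U,\bar T)\in\mathbb R\times C^1\times C^1$, and $\mathcal P_M$ is compact in that topology. The inverses are thus uniformly bounded, also for $\omega$ slightly above $\omega_0$.

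The function $e^{\omega t}\Xi$ solves the shifted equation with the nonlinearity $e^{-\omega t}\mathcal Q$, which is bounded from $\mathbb E\times\mathbb E$ to $L^2(0,\infty;\mathcal H)$. The contraction principle gives a solution and \eqref{eq:decay} for small data, with uniform constants. The same bilinear bound on short time intervals gives uniqueness.
\end{proof}

\section{Conclusions}

The ceiling on thermal control of convection by planar sensors is a property of the class of controllers. A homogeneous law treats each wavenumber separately, and it can dominate the dependence on $\Ra$ only through the term $\det P_0$. That term needs three inputs on one plate and three measurements on the other. When it is available, the controller needs no model of the instability. When it is not, the information that the controller lacks is still present in the stable short waves, and a linear controller that couples wavenumbers can use it.

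The results have limits. Theorem~\ref{thm:ceiling} is not quantitative, and it does not cover sensors that integrate across the layer, such as a shadowgraph or the full-state kernels of \cite{KL26}. The two designs use the exact Prandtl number. Their gains, orders, basins of attraction and sensitivity to noise are not estimated, and we make no claim that they are practical at large $M$.

\appendix[Proofs of supporting results]

\begin{proof}[Proof of Proposition~\ref{prop:second}]
Let $\lambda_1\ge\lambda_2$ be the first two uncontrolled eigenvalues, and fix $s\in(0,\lambda_2(R))$. At this $s$, the law is satisfied by the solutions of a real Robin condition for $\theta$ at $y=1$, or of the Dirichlet condition if $a_1(s)=0$. With that condition frozen, the problem is self-adjoint, and its eigenvalues are continuous in $\Ra$. Its form restricts to the uncontrolled one on the subspace $\theta(1)=0$, of codimension at most one. By min-max, its second eigenvalue lies in $[\lambda_2,\lambda_1]$. This eigenvalue is negative for small $\Ra$ and exceeds $s$ at $R$. So it equals $s$ at some $\Ra\in(0,R)$.
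\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
The roots are $\pm\sqrt{1-z}$, where $q_\sigma(z)=r$.

(i) Near $r=q_\sigma(1)$ the three roots $z$ are simple, and one crosses $1$ with nonzero derivative. A small loop changes the sign of that pair only. A large loop permutes the six roots cyclically. Conjugating by its powers gives the other two sign changes.

(ii) For small $|\sigma|$, denote by $z_m$ the root near $r^{1/3}e^{2\pi im/3}$, $m=0,\pm1$. For $\sigma>0$, the root $z_0$ is the only positive one. It crosses $1$ with nonzero derivative at the positive solution $\sigma_0$ of $(1+\sigma)(1+\sigma/\Pra)=r$. If $r$ is close to $1$, then $\sigma_0$ is small, and the three roots are simple for $|\sigma|\le2\sigma_0$. A loop around $\sigma_0$ changes the sign of $\sqrt{1-z_0}$ only.

On the ray $\arg\sigma=\pi/3$, the quantity $z/\sigma$ solves
\[
q_1(z/\sigma)=-r/|\sigma|^3 .
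\]
For small $|\sigma|$, the nonreal pair of solutions is $z_0/\sigma$, $z_1/\sigma$. The real cubic $q_1$ has three real zeros, the largest of them simple, so it has a nondegenerate local minimum with a negative value. As $|\sigma|$ grows, the pair merges at this minimum. A loop around that point of the ray exchanges $z_0$ and $z_1$. On the conjugate ray, $z_0$ and $z_{-1}$ are exchanged. All these loops lie in $\C_+$, and conjugating by them gives the other two sign changes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Pass to a subsequence with $\tau_n\coloneqq(F_n,\sigma_n)\to\tau=(F,\sigma)$, $F\in\mathfrak F$. Since $I$ is compact, it suffices to work near one point $r_0\in I$.

We first normalize the coefficients by the Bautin ideal argument; see \cite{FY97}. Expand
\[
c_t(\tau',r)=\sum_jc_{t,j}(\tau')(r-r_0)^j .
\]
The ideal generated by the germs $c_{t,j}$ at $\tau$ is generated by those with $j\le d$, for some $d$. In the local ring at $(\tau,r_0)$, the germ $c_t$ lies in the extended ideal modulo every power of $r-r_0$. By Krull's intersection theorem it lies in that ideal. Hence, on a fixed disc about $r_0$,
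\[
|c_t(\tau_n,r)|\le C\varepsilon_{t,n},\qquad\varepsilon_{t,n}\coloneqq\max_{j\le d}|c_{t,j}(\tau_n)| .
\]
Along a subsequence, for each $t$, either $c_t(\tau_n,\cdot)\equiv0$ for all $n$, or $c_t(\tau_n,\cdot)/\varepsilon_{t,n}$ converges to a nonzero holomorphic function. We may also assume that $\alpha_n^{-1}\log\varepsilon_{t,n}\to\gamma_t\in[-\infty,0]$. For the indices $\pm t^*$ of Lemma~\ref{lem:coef}, $\varepsilon_{t,n}$ has a positive limit, so $\gamma_{\pm t^*}=0$.

For $t\ne t'$, the function $(t-t')\cdot\nu(\sigma,\cdot)$ is not constant, by Lemma~\ref{lem:mono}(i). So at almost every point of the complex disc one term of \eqref{eq:expand} dominates exponentially. The functions
\[
v_n\coloneqq\alpha_n^{-1}\log|D(F_n,\sigma_n,\cdot,\alpha_n)|
\]
therefore converge almost everywhere to \eqref{eq:max}. They are subharmonic and uniformly bounded above. Such a sequence either tends to $-\infty$ locally uniformly or has a subsequence convergent in $L^1_{\rm loc}$ \cite[Thm.~3.2.12]{Horm94}. So $v_n$ converges to \eqref{eq:max} in $L^1_{\rm loc}$.

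In the Riesz decompositions on a smaller disc, the measures then converge weakly and the harmonic parts converge locally uniformly. The map $z\mapsto\log|\cdot-z|$ is continuous into $L^1$ of a segment. So the potentials, and with them $v_n$, converge in $L^1$ of a real segment about $r_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:minor}]
Put $\varpi\coloneqq(s+ib)/\Pra$, $\Omega\coloneqq\Lap V$ and $\phi\coloneqq\varpi V-\Omega$. Then \eqref{eq:plant} gives
\begin{align*}
\theta''&=(s+\alpha^2+ib)\theta+\bar T'V,\\
\Omega''&=(\varpi+\alpha^2)\Omega-\varpi''V+\Ra\,\alpha^2\theta,\\
\phi''&=\alpha^2\phi+2(\varpi'V)'-\Ra\,\alpha^2\theta .
\end{align*}
Let $\mathsf z\coloneqq(\mu_T\theta,\ \theta',\ \Omega,\ \Omega'/\mu_U,\ \phi,\ \phi')$ and $\varepsilon\coloneqq|s|^{-1/2}$. Since $V=(\phi+\Omega)/\varpi$, the quantities $\theta$, $V$, $V'$ are $O(\varepsilon|\mathsf z|)$. Hence $\mathsf z'=(\mathsf L+O(\varepsilon))\mathsf z$, with the block diagonal matrix
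\[
\mathsf L\coloneqq\diag\left(\begin{pmatrix}0&\mu_T\\\mu_T&0\end{pmatrix},\begin{pmatrix}0&\mu_U\\\mu_U&0\end{pmatrix},\begin{pmatrix}0&1\\\alpha^2&0\end{pmatrix}\right).
\]
The singular values of $e^{y\mathsf L}$ are $e^{\pm y\re\mu_T}$, $e^{\pm y\re\mu_U}$ and two bounded ones. So its $j$-th exterior power has norm at most $Ce^{m_jy}$, for $j\le3$ and $0\le y\le1$.

The $j$-th exterior power of the fundamental matrix $\Phi$ solves a linear system whose coefficient is again perturbed by $O(\varepsilon)$. Duhamel's formula and Gronwall's inequality give
\[
\big\|{\textstyle\bigwedge^j}\Phi(1)-{\textstyle\bigwedge^j}e^{\mathsf L}\big\|\le C\varepsilon e^{m_j}.
\]
The three unit vectors $\mathsf n$ give $\mathsf z(0)=\mathsf e_2$, $\mathsf e_3-\mathsf e_5$ and $\mathsf e_4/\mu_U-\mathsf e_6$, where $\mathsf e_i$ is the standard basis. Up to $O(\varepsilon|\mathsf z|)$, the four outputs are $\mathsf z_1$, $\mathsf z_4$, $-\mathsf z_3-\mathsf z_5$ and $\mathsf z_2$.

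So $\widetilde E=(C_0+O(\varepsilon))\Phi(1)(N_0+O(\varepsilon))$, with constant matrices $C_0,N_0$ for which $C_0e^{\mathsf L}N_0$ is \eqref{eq:nominal}. The Cauchy--Binet formula proves the claim on minors. The scalar claim is the same argument for $(\sqrt{s/d}\,\eta,\ \eta')$, together with $\sqrt\rho-\sqrt s\to0$.
\end{proof}

\end{document}
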